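# THE SECOND VARIATION AND THE CONVERGENCE RATE OF THE SQH SCHEME FOR RELAXED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of the sequential quadratic Hamiltonian update with Kullback-Leibler augmentation is determined for smooth control problems with a scalar bounded control and prescribed penalty weights. Consider a nondegenerate extremal with finitely many switchings, and let $\sigma$ be the bottom of the spectrum of its second variation relative to the Legendre part. For a constant, sufficiently large weight and $\sigma>0$, the extremal attracts an open set of initial densities, and for an open dense subset of them the error in the cost has the exact order $k^{-\min(1,2\sigma)}$. For $\sigma<0$ only a meagre set is attracted. Arbitrarily small exponents occur for strictly convex linear-quadratic problems started from the uniform density, and a simple modification of the update restores the order $1/k$. For problems with linear state dynamics, costs convex in the state and nondegenerate maximisers of the Hamiltonian, the order $1/k$ is obtained globally and with an explicit constant, also when the optimal control oscillates.

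**Mathematics Subject Classification.** 49K15, 49M05, 65K10.

**Keywords and phrases:** Young measure, sequential quadratic Hamiltonian method, Kullback-Leibler divergence, second variation, convergence rate.

## 1. Introduction

Young measures provide solutions to control problems that have none in the ordinary sense [7, 15], and the Pontryagin maximum principle (PMP) suggests a way to compute them: integrate the state and adjoint equations, then improve the Hamiltonian pointwise. This strategy goes back to Krylov and Chernous'ko [10] and was stabilised by Sakawa and Shindo [13]. Annunziato and Borzì [1] carried it over to Young measures by penalising each update with a Kullback-Leibler (KL) divergence. They proved that this SQH-KL step lowers the cost if the penalty weight $\epsilon$ is large. They applied it to oscillating, regular and bang-bang controls, and observed that a regular control emerges as the mean of a density whose variance depends on the control cost.

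The iterates therefore have two tasks: they must contract, and they must move to the right place. These tasks compete, since a multiplicative update moves a density at a speed proportional to its variance. We ask *which of the two determines the error*.

The answer is given by Jacobi's eigenvalue problem. Suppose that the data are smooth, that the control is scalar, and that the iterates converge to a nondegenerate extremal with finitely many switchings and cost $J^*$. Let $\sigma>0$ be the bottom of the spectrum of the second variation relative to its Legendre part. For constant $\epsilon$ we prove

$$J(\nu^k)-J^*=\frac{\Lambda\epsilon}{k}+\frac{c}{k^{2\sigma}}+o\big(k^{-\min(1,2\sigma)}\big).$$

The first term is the cost of the spread: $\Lambda$ is the time that the control spends on its bounds, plus half the time that it spends between them. The second term is the cost of the displacement. It dominates if $\sigma<1/2$, and then $c>0$ generically, provided that $\epsilon$ is large. Its exponent cannot be improved by tuning $\epsilon$.

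The SQH-KL update is entropic mirror descent. For control problems, rates for mirror descent were obtained under convexity assumptions by Kerimkulov, Šiška, Szpruch and Zhang [9] and by Feng and Lu [8]. Without regularisation, these bounds involve the divergence between the solution and the initial guess, which is infinite here. Chizat [3] overcame this obstacle for convex functionals of measures and obtained $O(\log k/k)$. Sethi, Šiška and Zhang [14] used a vanishing entropy term for nondegenerate diffusions. Our main theorem needs no convexity, gives exact asymptotics, and shows that the rate $\log k/k$ can fail at a unique nondegenerate minimiser. For a class of convex problems with oscillating solutions, we remove the logarithm and identify the constant.

The mechanism has finite-dimensional relatives. Cressman, Hofbauer and Riedel [5, 6] studied the replicator equation with quadratic payoffs, in particular on normal distributions. Our thresholds $\sigma=0$ and $\sigma=1/2$ are analogous to the conditions for continuously stable and neighbourhood invader strategies in that theory. The threshold $1/2$, and its removal by a larger gain, are classical in stochastic approximation [4]. Avoidance of saddle points is known for many first-order methods [11], and a spectral analysis of a discretised forward-backward sweep appears in [2]. In our setting, the work lies in showing that the nonlinear iteration on densities follows such a linear model, also across switching times.

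In the next section, the scheme is formulated. Section 3 introduces the second variation and states the main theorem, which is proved in Sections 4–6. Section 7 deals with oscillating controls, and Section 8 with examples. A short conclusion lists the cases left open.

## 2. Young measures and the SQH-KL scheme

Let $K$ be a compact interval. We consider

$$\begin{aligned}&\min J(\nu):=\int_a^b\!\!\int_K\ell(x,y(x),v)\,d\nu_x(v)\,dx+\varphi(y(b)),\\ &\text{s.t.}\quad y'(x)=\int_K f(x,y(x),v)\,d\nu_x(v),\qquad y(a)=y_a\in\mathbb R^n.\end{aligned}\tag{2.1}$$

Throughout, $f,\ell,\varphi$ are $C^\infty$ and $|f|\le C(1+|y|)$. We write $w=(y,p)$, $H(x,w,v)=p\cdot f-\ell$ and $S(y,p)=(p,-y)$. The state and adjoint $w^\nu$ of a relaxed control solve

$$w'=S\int_K H_w(x,w,v)\,d\nu_x(v),\qquad y(a)=y_a,\quad p(b)=-\nabla\varphi(y(b)),\tag{2.2}$$

and they are bounded and Lipschitz uniformly in $\nu$. Put $H^\nu(x,v)=H(x,w^\nu(x),v)$ and $\langle F,\nu\rangle=\int_a^b\int_K F\,d\nu_x\,dx$.

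Let $\nu[\theta]$ be the relaxed control whose density at $x$ is proportional to $e^{\theta(x,\cdot)}$. The SQH-KL update [1, (5.8)] reads

$$\nu^k=\nu[\theta_k],\qquad \theta_{k+1}=\theta_k+H^{\nu^k}/\epsilon_k .\tag{2.3}$$

We take $\theta_0\in X:=C^1([a,b];C^3(K))$, and use the norms

$$\|F\|=\sup_x\|F(x,\cdot)\|_{C^3},\qquad \|F\|_X=\|F\|+\operatorname*{ess\,sup}_x\|\partial_xF(x,\cdot)\|_{C^3}.$$

By (2.2) and Grönwall's inequality, $\|w^{\nu[\theta]}-w^{\nu[\tilde\theta]}\|_{C^1}\le C\|\theta-\tilde\theta\|_\infty$. Hence $\theta\mapsto H^{\nu[\theta]}$ is globally Lipschitz on $X$, with a constant $L$. If $\epsilon_k>L$, the step (2.3) is a homeomorphism of $X$.

The weights $\epsilon_k>0$ are prescribed. With an arbitrary $t_0>0$, we assume

$$t_k:=t_0+\sum_{j<k}\frac1{\epsilon_j}\to\infty,\qquad \sum_k\gamma_k^2<\infty,\quad\text{where }\gamma_k:=\frac1{\epsilon_kt_{k+1}}.\tag{2.4}$$

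This condition does not depend on $t_0$. It holds for constant and for polynomially decreasing weights.

We do not use the acceptance test of [1, Algorithm 4.1]. That test asks for a decrease of $J$ proportional to $\|\nu^{k+1}-\nu^k\|_{L^1}$. It makes the increments summable in $L^1$, so that the limit is a density and cannot be a singular Young measure.

## 3. Extremals and the second variation

Let $u^*$ be an ordinary control satisfying the PMP. Put $\nu^*_x=\delta_{u^*(x)}$, $w^*=w^{\nu^*}$, $h^*=H^{\nu^*}$, $J^*=J(\nu^*)$, and

$$V(x,v)=\max_K h^*(x,\cdot)-h^*(x,v)\ge0 .$$

We suppose that $u^*$ is continuous except at corners $a<x_1<\dots<x_N<b$, $N\ge0$, where it has one-sided limits $u_i^-\ne u_i^+$. We write

$$[F]_i(x)=F(x,u_i^+)-F(x,u_i^-),\qquad H_w^*(x,v)=H_w(x,w^*(x),v),\qquad \Gamma_i=[H^*_w]_i(x_i).$$

The derivative of $w^*$ jumps by $S\Gamma_i$ at $x_i$. Since $\Gamma_i\cdot S\Gamma_i=0$, the derivative $D_i:=[h^*]_i'(x_i)$ exists.

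**Assumption 3.1.** All $D_i$ are positive, and one of the following holds.

(A) If $x$ is not a corner, $u^*(x)$ is the only zero of $V(x,\cdot)$, and $V_v\neq0$ or $V_{vv}>0$ there. The only zeros of $V(x_i,\cdot)$ are $u_i^\pm$, and each is an interior point with $V_{vv}>0$ or an endpoint with $V_v\ne0$. The function $d(x)=\operatorname{dist}(u^*(x),\partial K)+|V_v(x,u^*(x))|$ satisfies $\operatorname{meas}\{d\le r\}\le Cr$ for $r>0$.

(B) The functions $f$ and $\ell$ are affine in $v$, and $h^*_v$ vanishes only at the corners. In this case we restrict $X$, and all perturbations and test functions in Sections 4–6, to functions affine in $v$.

The measure condition in (A) allows transversal junctions between interior and boundary arcs. Case (B) is the usual bang-bang situation, and it includes the uniform initial density.

Let $I=\{x:u^*(x)\notin\partial K\}$ and $A(x)=V_{vv}(x,u^*(x))$. By compactness, $A$ has a positive lower bound on $I$. Define

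$$\Lambda=\tfrac12|I|+(b-a-|I|).$$

Let $Q$ be the Hilbert space of pairs $q=(\bar u,\xi)\in L^2(I)\times\mathbb R^N$, with $\bar u=0$ outside $I$ and

$$|q|^2=\int_IA\bar u^2\,dx+\sum_iD_i\xi_i^2 .$$

Here $\bar u$ is a variation of the control and $\xi_i$ is an advance of the $i$th switching. The corresponding variation $\bar w=(\bar y,\bar p)$ solves

$$\begin{gathered}\bar w'=S(H_{ww}\bar w+H_{wv}\bar u),\qquad \bar w(x_i+)-\bar w(x_i-)=S\Gamma_i\xi_i,\\ \bar y(a)=0,\qquad \bar p(b)=-\varphi''\bar y(b),\end{gathered}\tag{3.1}$$

with coefficients evaluated along the extremal. Since $H_{pp}=0$, this system is triangular. It is therefore uniquely solvable, and an additional source in the equation or in the terminal condition changes $\bar w$ uniformly by at most a constant times its $L^1$ norm or its modulus, respectively.

We define

$$BF=\Big(\frac{F_v(\cdot,u^*)}{A}\Big|_I,\ \Big(\frac{[F]_i(x_i)}{D_i}\Big)_i\Big)\in Q,\qquad Tq=B(H_w^*\cdot\bar w).$$

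The operator $T$ is well defined because $\Gamma_i\cdot\bar w$ does not jump at $x_i$. It is compact because $\bar w$ is bounded in $H^1$ on each arc. Apply the product rule to $\bar p\cdot\tilde y$ for two solutions of (3.1), using at each corner the mean $\bar y_i$, $\tilde y_i$ of the one-sided values. This gives

$$\begin{aligned}(Tq,\tilde q)={}&\int_a^b\big(H_{yy}\bar y\cdot\tilde y+H_{yv}\cdot(\bar y\tilde u+\tilde y\bar u)\big)dx\\&+\sum_i[H^*_y]_i(x_i)\cdot(\bar y_i\tilde\xi_i+\tilde y_i\xi_i)-\varphi''\bar y(b)\cdot\tilde y(b).\end{aligned}$$

Thus $T$ is self-adjoint, and $\Omega(q)=|q|^2-(Tq,q)$ is the second variation for broken extremals of Osmolovskii; see [12]. We put

$$\sigma=\inf_{q\ne0}\Omega(q)/|q|^2,$$

with $\sigma=+\infty$ if $Q=\{0\}$. If $\sigma<1$, it is an isolated eigenvalue of $\mathrm{Id}-T$.

**Theorem 3.2.** *Let (2.4) and Assumption 3.1 hold, and let $\mathcal B$ be the set of $\theta_0\in X$ for which $\langle|v-u^*|,\nu^k\rangle\to0$.*

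*(i) If $\sigma>0$, then $\mathcal B$ is open and nonempty.*

*(ii) If $\sigma>1/2$, then $t_k\,(J(\nu^k)-J^*)\to\Lambda$ for every $\theta_0\in\mathcal B$.*

*(iii) If $0<\sigma\le1/2$, there is a continuous function $c:\mathcal B\to[0,\infty)$ such that*

$$J(\nu^k)-J^*=\Lambda t_k^{-1}+(c(\theta_0)+o(1))\,t_k^{-2\sigma}.$$

*If moreover $\epsilon_k>L$ for all $k$, then $c>0$ on an open dense subset of $\mathcal B$.*

*(iv) If $\sigma<0$ and $\epsilon_k>L$ for all $k$, then $\mathcal B$ is meagre in $X$.*

## 4. Concentration of the densities

We begin with a version of Laplace's method that is uniform up to the control bounds.

**Lemma 4.1.** *Let $K'$ be a compact interval, $u\in K'$ and $c_0>0$. Suppose that $\|W\|_{C^3}\le1/c_0$, $W(u)=0$ and*

$$W(v)\ge c_0\big(|W'(u)||v-u|+|v-u|^2\big)\quad\text{on }K'.$$

*Let $\rho\ge\|g\|_{C^3}+t^{-1/2}$ be sufficiently small, and take expectations with respect to the density proportional to $e^{t(g-W)}$. For $F,G$ in the unit ball of $C^3(K')$,*

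$$\mathbb E|v-u|\le C\rho,\quad \mathbb EW\le C\rho^2,\quad t|\mathrm{Cov}(F,G)|\le C,\quad \frac1t\log\int_{K'} e^{t(g-W)}dv=g(u)+O(\rho^{3/2}).\tag{4.1}$$

*Put $(\lambda,\alpha)=(1/2,1/W''(u))$ if $u$ is interior, and $(\lambda,\alpha)=(1,0)$ otherwise. If $d:=\operatorname{dist}(u,\partial K')+|W'(u)|\ge\rho^{1/2}$, then*

$$t\,\mathrm{Cov}(F,G)=\alpha F'(u)G'(u)+O(\rho),\qquad \mathbb EW=\frac\lambda t+\frac\alpha2g'(u)^2+O(\rho^{5/2}),\tag{4.2}$$

*and $\mathbb EF=F(u)+O(\rho^{3/2})$ if $g=0$. The constants depend only on $c_0$ and $K'$.*

*Proof.* Let $u_g$ minimise $U=W-g$. From $W(u_g)\le\rho|u_g-u|$ we get $|u_g-u|\le C\rho$, and $u_g=u$ if $c_0|W'(u)|>\rho$. We claim that

$$U(v)-U(u_g)\asymp|U'(u_g)||v-u_g|+|v-u_g|^2.\tag{4.3}$$

The upper bound is Taylor's formula. For the lower bound, fix a small $c_1>0$. If $|W'(u)|\ge c_1$, then $U(v)-U(u)\ge c_0c_1|v-u|/2$. If $|W'(u)|<c_1$, the growth condition at a small fixed distance from $u$ gives $W''(u)\ge c_0$. Then $U$ is uniformly convex on a fixed neighbourhood of $u$, and $U-U(u_g)\ge c>0$ outside it. This proves (4.3).

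Set $s=\min\{t^{-1/2},(t|U'(u_g)|)^{-1}\}$. Rescaling by $s$ in (4.3) gives $\int e^{-t(U-U(u_g))}dv\asymp s$ and $\mathbb E|v-u_g|^j\le C_js^j$. We also have

$$\begin{aligned}t\,\mathrm{Cov}(F,G)&=F'(u_g)G'(u_g)\,t\operatorname{Var}v+O(t^{-1/2}),\\ \mathbb EW&=\mathbb E(U-U(u_g))+W(u_g)+\mathbb E(g-g(u_g)).\end{aligned}\tag{4.4}$$

These facts imply (4.1).

Now let $d\ge\rho^{1/2}$. If $u$ is interior, then $u_g-u=\alpha g'(u)+O(\rho^2)$, and $u_g$ is at distance at least $t^{-1/4}/2$ from $\partial K'$. In the variable $z=\sqrt t(v-u_g)$, we have $t(U-U(u_g))=U''(u_g)z^2/2+O(|z|^3t^{-1/2})$, and this quantity is at least $cz^2$. Hence

$$\mathbb E(v-u_g)=O(1/t),\qquad t\operatorname{Var}v=\alpha+O(\rho),\qquad t\,\mathbb E(U-U(u_g))=\tfrac12+O(\rho).$$

If $u$ is an endpoint, then $u_g=u$ and $s\le C/(td)\le C\rho^{3/2}$. In the variable $z=t|U'(u)||v-u|$, we have $t(U-U(u))=z+O(\rho z^2)$, and this quantity is at least $cz$. Hence $t\operatorname{Var}v\le C\rho$ and $t\,\mathbb E(U-U(u))=1+O(\rho)$. In both cases the remaining claims follow from (4.4) and Taylor's formula for $F$. □

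Fix $C_X=1+\sup_\nu\|H^\nu\|_X$. Until the end of Section 5, we consider

$$\nu=\nu[t(h^*+g)],\qquad w=w^\nu,\qquad R=R(t,g)=H^\nu-h^*,$$

where $g:[a,b]\to C^3(K)$ is continuous, is $C^1$ on each closed arc between corners, and satisfies $\|h^*+g\|_X\le C_X$. Expectations at $x$ refer to $\nu_x$. We choose small disjoint windows $U_i=[x_i-r_0,x_i+r_0]\subset(a,b)$, with $r_0\le1$, and put

$$|g|_c=\max_i\sup_{U_i}|[g]_i'|,\qquad \rho_0=\|g\|+t^{-1/2},\qquad \rho=\rho_0+|g|_c .$$

Outside the windows, Assumption 3.1 and compactness allow us to apply Lemma 4.1 to $W=V(x,\cdot)$ with a uniform $c_0$. The refined estimates hold there except on a set of measure $O(\rho^{1/2})$. We write $\alpha(x)=1/A(x)$ on $I$ and $\alpha(x)=0$ elsewhere.

Consider a window in case (A). Split $K$ at the midpoint of $u_i^\pm$ into cells $K^\pm\ni u_i^\pm$. On each cell, $h^*(x,\cdot)$ has a unique maximiser $u^\pm(x)=u_i^\pm+O(|x-x_i|)$. Lemma 4.1 applies to $W^\pm=h^*(x,u^\pm(x))-h^*(x,\cdot)$ with $d$ bounded below, and its constants do not deteriorate when $r_0$ decreases. Let $\mathbb E^\pm$ be the conditional expectations on the cells. Write $m=\nu_x(K^+)=M(Y)$ with $M(Y)=(1+e^{-Y})^{-1}$.

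In case (B), let $u^\pm(x)=u_i^\pm$, let $\mathbb E^\pm$ be evaluation at these points, and put $W^\pm=0$ and $Y=t[h^*+g]_i$. The mean of $(v-u_i^-)/(u_i^+-u_i^-)$ is then $m=M(Y)$, where now $M(Y)=(1-e^{-Y})^{-1}-Y^{-1}$.

In both cases,

$$\begin{aligned}\mathbb EF&=(1-m)\mathbb E^-F+m\,\mathbb E^+F,\\ \mathrm{Cov}(F,G)&=(1-m)\mathrm{Cov}^-(F,G)+m\,\mathrm{Cov}^+(F,G)\\&\quad+M'(Y)(\mathbb E^+F-\mathbb E^-F)(\mathbb E^+G-\mathbb E^-G),\end{aligned}\tag{4.5}$$

and

$$|M(Y)-1_{Y>0}|\le\frac C{1+|Y|},\qquad 0\le M'(Y)\le\frac C{(1+|Y|)^2}.\tag{4.6}$$

Put $m^*=1_{x>x_i}$ and $\Delta(x)=h^*(x,u^+(x))-h^*(x,u^-(x))=D_i(x-x_i)+O(|x-x_i|^2)$. By (4.1),

$$Y(x)/t=\Delta(x)+g(x,u^+(x))-g(x,u^-(x))+O(\rho_0^{3/2}).\tag{4.7}$$

**Lemma 4.2.** *If $\rho_0$ is small, then $\langle|v-u^*|,\nu\rangle+\|w-w^*\|_\infty+\|R\|+|R|_c\le C\rho_0$.*

*Proof.* By (4.6) and (4.7), $|m-m^*|\le C/(t|x-x_i|)$ when $|x-x_i|\ge C\rho_0$. Therefore

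$$|x-x_i||m-m^*|\le C\rho_0,\qquad\int_{U_i}|m-m^*|\,dx\le C\rho_0.\tag{4.8}$$

Together with (4.1), this bounds the first term. Grönwall's inequality then bounds the second and the third.

On $U_i$, (4.5) and (4.8) give $(w-w^*)'=(m-m^*)S[H_w^*]_i+O(\rho_0)$. The first term need not be small, but $S$ is skew-symmetric, so

$$[R]_i'=[H_w^*]_i\cdot(w-w^*)'+O(\rho_0)=O(\rho_0).\qquad\square$$

**Lemma 4.3.** *If $\rho$ is small, there are functions $\chi_i\ge0$ supported in $U_i$ such that*

$$\int\chi_i\,dx=\frac1{D_i}+O(\rho),\qquad\int\chi_i|x-x_i|\,dx\le C\rho,\tag{4.9}$$

$$\int_a^b\Big|t\,\mathrm{Cov}(F,G)-\alpha\,(F_vG_v)(x,u^*)-\sum_i\chi_i[F]_i[G]_i\Big|\,dx\le C\rho^{1/2}\|F\|\|G\|.\tag{4.10}$$

*Moreover,*

$$\langle V,\nu\rangle=\Lambda/t+\tfrac12|Bg|^2+O(\rho^{5/2}),\tag{4.11}$$

*and if $g=0$, then $\int_a^b|\mathbb EF-F(x,u^*)|\,dx\le C\rho^{3/2}\|F\|$.*

*Proof.* Outside the windows, the required contributions are given by Lemma 4.1, with (4.1) used on the exceptional set. On $U_i$,

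$$Y'=t(\mathbb E^+-\mathbb E^-)\,\partial_x(h^*+g)=t\big(D_i+O(\rho+|x-x_i|)\big),$$

because $\partial_x(h^*+g)$ is $C_X$-Lipschitz in $v$ and $|[g]_i'|\le\rho$. For $r_0$ and $\rho$ small, $Y'\ge tD_i/2$. By (4.7), the zero of $Y$ is

$$z=x_i-[g]_i(x_i)/D_i+O(\rho^{3/2}).$$

Let $\chi_i=tM'(Y)$ on $U_i$. Then $\chi_i\le Ct(1+t|x-z|)^{-2}$, which gives the second part of (4.9). The first part follows from $\int_{U_i}M'(Y)Y'dx=1+O(1/t)$. Now (4.10) follows from (4.2), (4.5), (4.8), and $\mathbb E^+F-\mathbb E^-F=[F]_i+O((\rho+|x-x_i|)\|F\|)$.

For (4.11), we use

$$\mathbb EV=(1-m)\mathbb E^-W^-+m\,\mathbb E^+W^++|\Delta||m-m^*|.$$

First let $|x-x_i|\ge\rho^{1/2}$. In case (A), $|m-m^*|\le e^{-ct^{3/4}}$ and (4.2) applies. In case (B), the formula for $M$ gives $|\Delta||m-m^*|=(1+O(\rho^{1/2}))/t$.

On the interval $|x-x_i|\le\rho^{1/2}$, the first two terms contribute $O(\rho^{5/2})$, and so do the corresponding parts of $\Lambda/t$ and $\int\alpha g_v^2\,dx$. Replacing $m$ by $1_{x>z}$ in the third term produces an error of at most

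$$C\int_{|x-x_i|\le\rho^{1/2}}\frac{|x-z|+\rho}{1+t|x-z|}\,dx\le C\rho^{5/2}.$$

What remains is $D_i(z-x_i)^2/2+O(\rho^3)$. This proves (4.11).

Finally, if $g=0$, then $\int_{U_i}|m-m^*|\,dx\le|z-x_i|+Ct^{-1}\log t\le C\rho^{3/2}$. The last claim follows from (4.5) and Lemma 4.1. □

## 5. Linearisation of the SQH-KL step

For $0<r\le r_0$, let $\operatorname{osc}_rF=\max_i\sup_{|x-x_i|\le r}|[F]_i(x)-[F]_i(x_i)|$.

**Lemma 5.1.** *Let $\rho$ be small and $\eta:=r^{1/2}+\rho/r\le1$. Let $\hat R$ be the derivative of $R(t,\cdot)$ at $g$ in a direction $\hat g\in C([a,b];C^3(K))$, and put $\omega=\operatorname{osc}_r\hat g+\eta\|\hat g\|$. Then, with $C$ independent of $r$,*

$$|B\hat R-TB\hat g|\le C\omega,\qquad\|\hat R\|\le C(|B\hat g|+\omega),\qquad\operatorname{osc}_r\hat R\le C\eta\|\hat g\|.$$

*Proof.* Notice that $\eta\ge\max(r,\rho^{1/3})$. The derivative of $\mathbb EF$ in the direction $\hat g$ is $t\,\mathrm{Cov}(F,\hat g)$. Hence the derivative $\hat w$ of $w$ solves

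$$\hat w'=S\,(\mathbb EH_{ww})\,\hat w+S\,t\,\mathrm{Cov}(H_w,\hat g),$$

with $H$ evaluated at $w$ and with the linearised boundary conditions. This system is triangular, so (4.10) gives $\|\hat w\|_\infty\le C\|\hat g\|$. By Lemma 4.2, $\hat R=H_w^*\cdot\hat w+O(\rho\|\hat g\|)$ in the norm $\|\cdot\|$.

Write $B\hat g=(\bar u,\xi)$. Let $\tilde w$ satisfy the boundary conditions in (3.1) and, with coefficients along the extremal,

$$\tilde w'=S\Big(H_{ww}\tilde w+H_{wv}\bar u+\sum_i\Gamma_i\chi_i[\hat g]_i\Big).$$

Lemmas 4.2 and 4.3 give $\|\hat w-\tilde w\|_\infty\le C\rho^{1/2}\|\hat g\|$. Since $\Gamma_i\cdot S\Gamma_i=0$, the function $\Gamma_i\cdot\tilde w$ is Lipschitz on $U_i$ with constant $C\|\hat g\|$. This proves the third estimate.

Next, put $\psi_i(x)=\int_a^x\chi_i[\hat g]_i-\xi_i1_{x>x_i}$. By (4.9), the mass of $\chi_i$ outside $|x-x_i|\le r$ is at most $C\rho/r$. Thus $|\psi_i|\le C\omega$ outside this interval, while inside it $|\psi_i|\le C(|\xi_i|+\omega)\le C\|\hat g\|$. In particular, $\|\psi_i\|_{L^2}\le C\omega$.

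Let $\bar w$ solve (3.1). The function $\tilde w-\bar w-\sum_iS\Gamma_i\psi_i$ has no jumps. It solves the homogeneous system up to a source of size $O(\omega)$ in $L^1$ and an error $O(\omega)$ in the terminal condition. Hence, uniformly,

$$\hat w=\bar w+\sum_iS\Gamma_i\psi_i+O(\omega).$$

The second estimate follows at once. For the first, use $\|\psi_i\|_{L^2}\le C\omega$ in the $L^2$ component, and $\Gamma_i\cdot S\Gamma_i=0$ in the $i$th corner component. □

**Lemma 5.2.** *If $\rho$ is small and $q=Bg$, then*

$$|BR-Tq|\le C\rho^{4/3},\qquad\|R\|\le C(|q|+\rho^{4/3}),\tag{5.1}$$

$$J(\nu)-J^*=\Lambda/t+\tfrac12\Omega(q)+O(\rho^{7/3}).\tag{5.2}$$

*Proof.* The last claim of Lemma 4.3 and Grönwall's inequality give $\|R(t,0)\|\le C\rho^{3/2}$. Integrate Lemma 5.1 along the segment from $0$ to $g$, with $\hat g=g$ and $r=\rho^{2/3}$. Since $\operatorname{osc}_rg\le r\rho$, we obtain (5.1).

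For (5.2), we start from $J(\nu)=\varphi(y(b))+\int_a^bp\cdot y'\,dx-\langle H^\nu,\nu\rangle$. Put $\delta w=w-w^*$, and use

$$p\cdot y'-p^*\cdot y^{*\prime}=\tfrac12(p+p^*)\cdot\delta y'+\tfrac12\delta p\cdot(y+y^*)'.$$

Integrate the first term by parts. By the trapezoidal rule, the boundary term cancels the increment of $\varphi$ up to $O(\rho^3)$. With (2.2), we get

$$J(\nu)-J^*=\langle V-R,\nu\rangle+\tfrac12\langle H_w(x,w,v)\cdot\delta w,\nu\rangle+\tfrac12\langle H_w^*\cdot\delta w,\nu^*\rangle+O(\rho^3).$$

Let $R_2=\frac12H_{ww}(x,w^*,v)\delta w\cdot\delta w$. Up to $O(\rho^3)$, the last two integrands are $R+R_2$ and $R-R_2$. By Lemma 4.2, $\langle R_2,\nu-\nu^*\rangle=O(\rho^3)$. Therefore

$$J(\nu)-J^*=\langle V,\nu\rangle-\tfrac12\langle R,\nu-\nu^*\rangle+O(\rho^3).$$

Now keep $F=R$ fixed, and integrate (4.10) with $G=g$ along the segment from $0$ to $g$. The last claim of Lemma 4.3, (4.9), and $\|R\|+|R|_c\le C\rho$ yield $\langle R,\nu-\nu^*\rangle=(BR,q)+O(\rho^{5/2})$. We conclude by (4.11) and (5.1). □

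## 6. The convergence rate

*Proof of Theorem 3.2.* Put $g_k=\theta_k/t_k-h^*$, $q_k=Bg_k$ and $\tau_k=\sum_{j<k}\gamma_j$, and let $\rho_k$ be the value of $\rho$ at $(t_k,g_k)$. Then

$$g_{k+1}=(1-\gamma_k)g_k+\gamma_kR(t_k,g_k),\qquad t_k/t_{k+1}=1-2\vartheta\gamma_k,\tag{6.1}$$

with $\vartheta=1/2$. For later use, Steps 1 and 2 are written for any $\vartheta\in(0,1/2]$. By (2.4), $\tau_k\to\infty$ and $t_k\asymp e^{2\vartheta\tau_k}$.

The bound $\|h^*+g_k\|_X<C_X$ holds for large $k$ and is preserved by (6.1). If $\theta_0\in\mathcal B$, Grönwall's inequality gives $\|R(t_k,g_k)\|\to0$, and so $\|g_k\|\to0$. Lemma 4.2 and (6.1) then give $|g_k|_c\to0$. The converse follows from Lemma 4.2, so that $\theta_0\in\mathcal B$ if and only if $\rho_k\to0$.

*Step 1: stability.* Let $\sigma>0$ and $\sigma_1=\min(\sigma,\vartheta)$. When $\rho_k$ and $\gamma_k$ are small, Lemmas 4.2 and 5.2 give

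$$q_{k+1}=q_k-\gamma_k(\mathrm{Id}-T)q_k+O(\gamma_k\rho_k^{4/3}),\tag{6.2}$$

$$\begin{aligned}\|g_{k+1}\|&\le(1-\gamma_k)\|g_k\|+C\gamma_k(|q_k|+\rho_k^{4/3}),\\ |g_{k+1}|_c&\le(1-\gamma_k)|g_k|_c+C\gamma_k(\|g_k\|+t_k^{-1/2}).\end{aligned}$$

For $0<\kappa<1$, the quantity $\Phi_k=|q_k|+\kappa\|g_k\|+\kappa^2|g_k|_c+t_k^{-1/2}$ satisfies $\kappa^2\rho_k\le\Phi_k\le C\rho_k$ and

$$\Phi_{k+1}\le(1-\sigma_1\gamma_k)\Phi_k+C\gamma_k(\kappa\Phi_k+\rho_k^{4/3}).$$

Fix $\kappa$ small. Once $\Phi_k$ and all later $\gamma_j$ are small enough, we have $\Phi_{j+1}\le(1-0.9\,\sigma_1\gamma_j)\Phi_j$ for all $j\ge k$. Since each $\Phi_k$ depends continuously on $\theta_0$, the set $\mathcal B$ is open, and

$$\rho_k=O(e^{-0.9\,\sigma_1\tau_k})\quad\text{locally uniformly in }\mathcal B.\tag{6.3}$$

The set $\mathcal B$ does not depend on $t_0$. Take $t_0$ large and $\theta_0=t_0H^{\nu[t_0h^*]}\in X$. Then all $\gamma_k$ are small, and $\Phi_0\le Ct_0^{-1/2}$ by Lemma 4.2. Hence $\theta_0\in\mathcal B$, which proves (i).

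*Step 2: asymptotics.* By (6.3), the remainder in (6.2) is $O(\gamma_ke^{-1.2\,\sigma_1\tau_k})$, and the remainder in (5.2) is $O(e^{-2.1\,\sigma_1\tau_k})$. We use the following fact, proved by induction: if $0\le z_{k+1}\le(1-\mu\gamma_k)z_k+C\gamma_ke^{-\mu'\tau_k}$, then $z_k=O(e^{-\mu''\tau_k})$ for every $\mu''<\min(\mu,\mu')$.

If $\sigma>\vartheta$, this gives $q_k=o(t_k^{-1/2})$, and (5.2) proves (ii).

If $\sigma\le\vartheta$, let $P$ be the orthogonal projection onto the eigenspace of $\sigma$. The spectral gap gives $(\mathrm{Id}-P)q_k=o(e^{-\sigma\tau_k})$. Apply $P$ to (6.2) and divide by $\pi_{k+1}$, where $\pi_k=\prod_{j<k}(1-\sigma\gamma_j)\asymp e^{-\sigma\tau_k}$. The remainders are summable, so

$$Pq_k=\pi_kq_\infty+O(e^{-1.2\,\sigma\tau_k}).\tag{6.4}$$

The convergence is locally uniform, and hence $q_\infty$ depends continuously on $\theta_0$. For $\vartheta=1/2$, the sequence $\pi_kt_k^\sigma$ has a positive limit $\pi_\infty$. Thus (5.2) gives the expansion in (iii), with $c=\frac\sigma2\pi_\infty^2|q_\infty|^2$.

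*Step 3: an invariant cone.* Let $\sigma\le1/2$ have either sign, and let $P$ be as above. Choose $\sigma'\in(\sigma,1]$ below the rest of the spectrum of $\mathrm{Id}-T$.

Consider two solutions of (6.1) that satisfy $\rho_k\le\delta$ and $\|h^*+g_k\|_X\le C_X$ for all $k\ge k_0$, where $k_0$ is large. Let $\hat g_k$ be their difference. With a new parameter $\kappa\in(0,1)$, put

$$\Theta_k=|PB\hat g_k|,\qquad\Psi_k=|(\mathrm{Id}-P)B\hat g_k|+\kappa\|\hat g_k\|+\kappa^{-1}\operatorname{osc}_r\hat g_k.$$

Suppose that $r^{1/2}+\delta/r\le\kappa^3$. We integrate Lemma 5.1 along the segment joining the two iterates, where $\omega\le2\kappa\Psi_k$. With $C$ independent of $\kappa,r,\delta$, this gives

$$\begin{aligned}\Theta_{k+1}&\ge(1-\sigma\gamma_k)\Theta_k-C\kappa\gamma_k\Psi_k,\\ \Psi_{k+1}&\le(1-\sigma'\gamma_k)\Psi_k+C\kappa\gamma_k(\Theta_k+\Psi_k).\end{aligned}$$

If $3C\kappa\le\sigma'-\sigma$, the inequality $\Psi_k\le\Theta_k$ is preserved. Consequently,

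$$0<\Psi_{k_0}\le\Theta_{k_0}\quad\Longrightarrow\quad\liminf_{k\to\infty}e^{(\sigma+C\kappa)\tau_k}\Theta_k>0.\tag{6.5}$$

This cone contains an element of $X$. Indeed, the functions $\phi(x)v$ with $\phi\in C^1([a,b])$ show that $BX$ is dense in $Q$. Choose $F\in X$ with $|PBF|=1$ and $|(\mathrm{Id}-P)BF|\le1/3$. For $\sigma\neq0$, choose in turn:

1. $\kappa$ with $\kappa\|F\|\le1/3$, $3C\kappa\le\sigma'-\sigma$ and $C\kappa<|\sigma|/5$;
2. $r$ with $\operatorname{osc}_rF\le\kappa/3$ and $r^{1/2}\le\kappa^3/2$;
3. a small $\delta\le r\kappa^3/2$.

Then (6.5) applies whenever $\hat g_{k_0}$ is a nonzero multiple of $F$.

*Step 4: genericity.* Let $\epsilon_k>L$ for all $k$. The map $\theta_0\mapsto\theta_{k_0}$ is a homeomorphism. Hence, arbitrarily close to any $\theta_0$, there is a $\tilde\theta_0$ such that $\tilde\theta_{k_0}-\theta_{k_0}$ is a nonzero multiple of $F$.

Let $0<\sigma\le1/2$, $\theta_0\in\mathcal B$ and $c(\theta_0)=0$. By (6.3), for large $k_0$ and $\tilde\theta_0$ close to $\theta_0$, both sequences satisfy the hypotheses of Step 3. If also $c(\tilde\theta_0)=0$, then (6.4) gives $\Theta_k=O(e^{-1.2\,\sigma\tau_k})$, which contradicts (6.5). So the open set $\{c>0\}$ is dense in $\mathcal B$.

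Let $\sigma<0$. Then $\mathcal B$ is contained in the union, over large $k_0$, of the closed sets

$$\{\theta_0:\ \rho_k\le\delta\text{ and }\|h^*+g_k\|_X\le C_X\text{ for all }k\ge k_0\}.$$

Such a set cannot contain both $\theta_0$ and $\tilde\theta_0$, since (6.5) would make $\Theta_k$ unbounded. It therefore has empty interior, which proves (iv). □

The proof shows that the slow rate comes from the long memory of the average (6.1). One can shorten this memory by moving the fraction $\beta/k$ of the KL penalty from the previous iterate to the uniform density. This is a form of the entropy annealing studied in [14].

**Corollary 6.1.** *Let Assumption 3.1 hold, and let $\epsilon>0$, $\beta\ge0$ and $(1+\beta)\sigma>1/2$. Consider*

$$\theta_{k+1}=(1-\beta/k)\,\theta_k+H^{\nu^k}/\epsilon,\qquad k\ge k_1>\beta .$$

*The set of $\theta_{k_1}\in X$ for which $\langle|v-u^*|,\nu^k\rangle\to0$ is open, and it is nonempty if $k_1$ is large. On this set, $k\,(J(\nu^k)-J^*)\to(1+\beta)\epsilon\Lambda$.*

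*Proof.* Equation (6.1) holds with $t_k=k/((1+\beta)\epsilon)$, $\gamma_k=(1+\beta)/(k+1)$ and $\vartheta=1/(2(1+\beta))<\sigma$. Apply Steps 1 and 2. □

## 7. Optimal controls with oscillations

We now allow the optimal relaxed control $\nu^*$ to have several atoms on whole intervals. We define $w^*$, $h^*$, $V$ and $J^*$ from $\nu^*$ as before, and let $\mathcal M(x)$ be the zero set of $V(x,\cdot)$. By the PMP, $\nu^*_x$ is concentrated on $\mathcal M(x)$ for almost every $x$. In this section $X$ is the full space of Section 2.

**Assumption 7.1.** We have $f=A_0(x)y+f_1(x,v)$ and $\ell=\ell_0(x,y)+\ell_1(x,v)$, with $\ell_0(x,\cdot)$ and $\varphi$ convex. There are $\mu>0$ and a measurable $d:[a,b]\to(0,1]$ with $\operatorname{meas}\{d\le r\}\le Cr^\mu$, such that for almost every $x$ one of the following holds.

(a) The points of $\mathcal M(x)$ are at distance at least $d(x)$ from each other and from $\partial K$, and $V(x,v)\ge d(x)\operatorname{dist}(v,\mathcal M(x))^2$. We put $\lambda(x)=1/2$.

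(b) $\mathcal M(x)\subset\partial K$ and $V(x,v)\ge d(x)\operatorname{dist}(v,\mathcal M(x))$. We put $\lambda(x)=1$.

**Theorem 7.2.** *Under Assumption 7.1, there is $\epsilon^*>0$ such that, if $\epsilon_k\ge\epsilon^*$ for all $k$ and $t_k\to\infty$, then for every $\theta_0\in X$*

$$\lim_{k\to\infty}t_k\,(J(\nu^k)-J^*)=\Lambda:=\int_a^b\lambda(x)\,dx .$$

*Proof.* Write $H^k=H^{\nu^k}$, $e_k=J(\nu^k)-J^*$ and $(\delta y,\delta p)=w^{\nu^k}-w^*$. Let $\mathrm{KL}$ denote the divergence integrated over $[a,b]$. The functional $J$ is convex, with first variation $-H^\nu$. Taylor's formula and Pinsker's inequality give an $\epsilon^*>0$ such that

$$e_{k+1}\le e_k-\langle H^k,\nu^{k+1}-\nu^k\rangle+\epsilon^*\mathrm{KL}(\nu^{k+1}\|\nu^k).$$

By (2.3), $\langle H^k,\nu^{k+1}-\nu^k\rangle=\epsilon_k\big(\mathrm{KL}(\nu^{k+1}\|\nu^k)+\mathrm{KL}(\nu^k\|\nu^{k+1})\big)$. Hence $e_k$ is nonincreasing, as in [1, Theorem 6.2], and $\sum_k\mathrm{KL}(\nu^k\|\nu^{k+1})<\infty$.

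Integrating $(\delta p\cdot\delta y)'$ gives $\langle H^k,\nu^*-\nu^k\rangle=\langle V,\nu^k\rangle+\Xi_k$, where

$$\Xi_k=\int_a^b\big(\nabla_y\ell_0(x,y^k)-\nabla_y\ell_0(x,y^*)\big)\cdot\delta y\,dx+\big(\nabla\varphi(y^k(b))-\nabla\varphi(y^*(b))\big)\cdot\delta y(b).$$

The Hessians of $\ell_0$ and $\varphi$ are positive semidefinite and locally bounded. Thus $\Xi_k$ controls the squares of the gradient differences, and the adjoint equation gives $\|\delta p\|_\infty^2\le C\Xi_k$. By convexity,

$$\langle V,\nu^k\rangle\le e_k\le\langle V,\nu^k\rangle+\Xi_k.\tag{7.1}$$

*An upper bound.* From (2.3),

$$\langle\log\nu^{k+1}-\log\nu^k,\nu^*\rangle=(\langle V,\nu^k\rangle+\Xi_k)/\epsilon_k-\mathrm{KL}(\nu^k\|\nu^{k+1}).$$

We have $\|\theta_k\|\le Ct_k$. Let $u\in\mathcal M(x)$ and let $k$ be large. In case (a), integrate $\nu^k(\cdot,x)$ over $|v-u|\le d(x)t_k^{-1/2}$ and use Jensen's inequality, in which the linear term of $\theta_k$ cancels. In case (b), integrate over $|v-u|\le1/t_k$ in $K$. In both cases,

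$$\log\nu^k(u,x)\le\lambda(x)\log t_k+\log(1/d(x))+C.$$

Since $\log(1/d)$ is integrable, summation yields

$$\sum_{j<k}(\langle V,\nu^j\rangle+\Xi_j)/\epsilon_j\le\Lambda\log t_k+C.\tag{7.2}$$

*A lower bound.* With $t=t_k$, we have $\nu^k=\nu[G-tV]$, where

$$G=\theta_0+t_0V+\sum_{j<k}(p^j-p^*)\cdot f_1/\epsilon_j .$$

By (7.2) and the Cauchy-Schwarz inequality, $\|G\|\le C(t\log t)^{1/2}$. Fix $x$ with $d(x)\ge t^{-1/16}$, and condition $\nu^k_x$ on the points whose nearest element of $\mathcal M(x)$ is a given $u$. Put $s=v-u$.

In case (a), on $|s|\le t^{-3/8}$,

$$G-G(u)-tV=G_v(u)s-\tfrac t2V_{vv}(u)s^2+O(t^{-1/8}).$$

For $|s|>t^{-3/8}$, both the exponent and its quadratic model are at most $-t\,d(x)s^2/2\le-t^{3/16}/2$. The model has total mass at least $ct^{-1/2}$, so these tails are negligible to every polynomial order. Under the model Gaussian, the mean of $V_{vv}(u)s^2/2$ is at least $1/(2t)$, wherever its centre lies.

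In case (b), the exponent is $-t|V_v(u)||s|+O(t^{-1/8})$ on $|s|\le t^{-3/4}$. Elsewhere, the exponent and its linear model are at most $-t\,d(x)|s|/2\le-t^{3/16}/2$. Under the model exponential law, the mean of $|V_v(u)||s|$ is $1/t$.

In both cases the conditional mean of $V$ is at least $\lambda(x)/t-Ct^{-9/8}$. At the remaining $x$ we use $V\ge0$. With $\delta=\min(1/8,\mu/16)$, we obtain

$$e_k\ge\langle V,\nu^k\rangle\ge\Lambda/t_k-Ct_k^{-1-\delta}.\tag{7.3}$$

*The limit.* Since $\log(t_k/t_0)\le\sum_{j<k}1/(\epsilon_jt_j)$, (7.1) and (7.2) bound the partial sums of $\sum_j(e_j-\Lambda/t_j)/\epsilon_j$ from above. By (7.3), the negative parts are summable, so the series converges absolutely.

Fix $\zeta\in(0,1)$, and sum over those $j<k$ with $t_j\ge\zeta t_k$. As $e_j$ is nonincreasing,

$$e_k\big((1-\zeta)t_k+O(1)\big)\le\sum_je_j/\epsilon_j=\Lambda\log(1/\zeta)+o(1).$$

Letting $k\to\infty$ and then $\zeta\to1$ gives $\limsup t_ke_k\le\Lambda$. The opposite inequality is (7.3). □

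## 8. Examples

In this section $\epsilon_k=\epsilon$ is constant. The first example shows that the slow rate occurs for the uniform initial density used in [1].

**Problem 8.1.** On $[0,b]$ with $0<b<\pi/2$, take

$$f=v,\qquad\ell=\tfrac12(v^2-y^2),\qquad\varphi=0,\qquad K=[-1,1],\qquad 0<y(0)=y_0<\cot b.$$

The extremal $u^*=p^*=y_0\sin(b-x)/\cos b$ satisfies Assumption 3.1(A), with $A=1$ and $N=0$. The operator $T$ has the nonnegative kernel $b-\max(x,x')$ and the principal eigenfunction $\phi_1=\cos(\pi x/2b)$. Thus $\sigma=1-4b^2/\pi^2>0$. If $\nu$ has mean $m$, then

$$J(\nu)-J^*=\tfrac12\Omega(m-u^*)+\tfrac12\int_0^b\operatorname{Var}v\,dx.\tag{8.1}$$

So the problem is strictly convex in the ordinary control, and $u^*$ is its only optimal relaxed control.

**Proposition 8.2.** *Let $\pi/\sqrt8<b<\pi/2$ and $\theta_0=0$. For every $\epsilon>0$ there is $c>0$ such that*

$$J(\nu^k)-J^*\sim c\,k^{-2+8b^2/\pi^2}.$$

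*Proof.* For $k\ge1$, $\nu^k_x$ is the Gaussian with centre $a_k=\frac1k\sum_{j<k}p^j$ and variance $\epsilon/k$, conditioned on $K$. Let $m_k$ be its mean, so that $p^k=y_0(b-x)+Tm_k$ and $m_0=0$. If $0\le a_k\le1$, then $0\le m_k\le a_k$ and $\mathbb E|v-a_k|\le Ck^{-1/2}$. By induction, $0\le m_k\le a_k\le u^*$.

The function $r_k=u^*-a_k$ satisfies $r_1=Tu^*$ and

$$r_{k+1}=r_k-\frac{(\mathrm{Id}-T)r_k}{k+1}+\frac{T(a_k-m_k)}{k+1}.$$

Hence $r_k\to0$ in $L^2$, and $0\in\mathcal B$. The last term is nonnegative, so

$$(u^*-m_k,\phi_1)\ge(r_k,\phi_1)\ge(r_1,\phi_1)\prod_{j=2}^k(1-\sigma/j)\ge c\,k^{-\sigma}.$$

By (8.1), $J(\nu^k)-J^*\ge c\,k^{-2\sigma}$. Since $\sigma<1/2$, the constant in Theorem 3.2(iii) is positive. □

For $b=3/2$, the exponent $2\sigma$ is about $0.18$. It tends to zero as the horizon approaches the conjugate point $\pi/2$.

**Problem 8.3.** Take the production model of [1, Problem 7.3]: $f=yv$, $\ell=-y(1-v)$, $\varphi=0$ and $K=[0,1]$ on $[0,2]$, with $y(0)=1/2$.

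The switching function $y^*(p^*-1)$ has a single simple zero, at $x_1=1$, so Assumption 3.1(B) holds. Since $H_{yy}=0$ and $[H_y^*]_1(x_1)=1-p^*(1)=0$, we have $T=0$ and $\sigma=1$. Therefore $J(\nu^k)-J^*\sim2\epsilon/k$ for every $\theta_0\in\mathcal B$.

**Problem 8.4.** Take Young's problem with the data of [1, Section 5]: $f=v$, $\ell=y^2+(v^2-1)^2$, $\varphi=0$, $K=[-2,2]$ and $y(0)=1/2$. We use the horizon $[0,1]$.

For $-1/2\le p\le0$, let $u_-(p)\le-1$ be the negative maximiser of $pv-(v^2-1)^2$. Solve $y'=u_-(p)$, $p'=2y$ backwards from $(0,0)$ until $y=1/2$. This takes a time $x_0\le1/2$ and gives an arc on $[0,x_0]$ with $-1/2\le p\le-(x_0-x)^2$. On $[x_0,1]$, put $y=p=0$ and $\nu_x^*=\frac12(\delta_{-1}+\delta_1)$.

This control satisfies the PMP, so it is optimal by convexity. Assumption 7.1(a) holds with $d=c(x_0-x)^2$ before $x_0$ and $d=c$ afterwards. Thus, for $\epsilon\ge\epsilon^*$ and every $\theta_0\in X$, we have $J(\nu^k)-J^*\sim\epsilon/(2k)$.

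## 9. Conclusion

Near a nondegenerate extremal with $\sigma>0$, the error of the SQH-KL update consists of a spread term $\Lambda/t_k$ and a displacement term governed by the second variation. For $\sigma<1/2$ and large weights, the displacement generically dominates, with order $t_k^{-2\sigma}$. A vanishing entropy term removes this slowdown. For the convex problems of Section 7, the spread term alone gives the asymptotic error, from every initial density $\nu[\theta_0]$ with $\theta_0\in X$.

The analysis does not cover the critical case $\sigma=0$, vector controls, geometrically decreasing weights, or oscillating arcs in nonconvex problems.
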